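# Hardness of High-Degree Parities for Plain SGD: Deep Networks, Standard Losses, No Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks with Gaussian initialization fail in practice to learn the parity of all $d$ input bits. Existing proofs of this failure replace SGD by gradient descent with added Gaussian noise, and they cover only two-layer networks with the correlation loss, or a single neuron. We prove it for *plain* SGD, with one fresh sample per step and no added noise, on ReLU networks of any constant depth and polynomial width, with all layers trained. If the step sizes satisfy $\sum_t\eta_t^2\le d^{-C}$, then $e^{\Omega(d)}$ steps are needed. This holds for the correlation and sigmoid losses at the standard initialization. With a smaller initial output layer, it holds for the hinge loss and, for constant steps, for the squared and logistic losses. We also treat arbitrary Boolean targets and input distributions on the hypercube. In the same step-size regime, polynomial-time weak learning with the hinge loss is possible exactly when the initial gradient alignment of a single neuron is at least inverse-polynomial. The proofs track the law of the weights in total variation.

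## 1 Introduction

The full parity $\chi(x)=x_1\cdots x_d$ is a basic test for theories of what neural networks cannot learn. A small ReLU network represents it, yet training from a Gaussian initialization does not find it. Statistical query (SQ) bounds cannot explain this, since they concern classes of functions and $\chi$ is a single function.

Abbe, Cornacchia, Hązła and Kougang-Yombi [ACHK25] traced the failure to the initialization. Rademacher weights allow learning. Gaussian weights have exponentially small *gradient alignment* with $\chi$, and noisy gradient descent then fails on two-layer networks with the correlation loss. They ask whether this extends to the hinge loss, to deeper networks and to other targets.

There is also a gap between that algorithm and the one used in experiments. The proof needs Gaussian noise that drowns the gradient. Plain SGD has no such noise, and each update carries a whole labeled example. On specially designed networks it can even simulate Gaussian elimination [AS20]. A lower bound for plain SGD must therefore use the architecture and the initialization.

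We prove such a bound for deep ReLU networks. When the alignment is small, one step of size $\eta$ changes the Gaussian law of the weights by about $\eta^2\,\mathrm{poly}(d)$ in total variation. This is true although the step is discontinuous and, for any fixed sample, changes the law at order $\eta$. Under a quantitative form of the Robbins–Monro condition $\sum\eta_t^2<\infty$ [RM51], the trained network is then statistically indistinguishable from an untrained one. For the squared and logistic losses the law does move, and we follow it until it reaches a second Gaussian.

## 2 Related Work

**Learning Parities.** Classes of parities are hard for SQ algorithms [Kea98] and for noisy gradient descent [AS20]. Symmetry transfers this to a fixed parity of degree $k$ when $k$ and $d-k$ are both unbounded [AB22]. The closest works are [ACHK25] and Shoshani and Shamir [SS25], which include the full parity. Both use population gradients with added noise on two-layer networks with the correlation loss. The second also treats the squared loss for one neuron.

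**Lower Bounds Without Added Noise.** Small-batch SGD can be stronger than SQ [AS20, AKMSS21]. Memory bounds [Raz18] concern unknown parities and $o(d^2)$ bits of state. The SGD bound of [AB22] assumes noisy labels and a cryptographic conjecture. For targets that depend on few directions, [BGJ21] analyzes spherical SGD, and Barzilai and Shamir [BS26] analyze plain SGD. The general theorem of [BS26] needs a first layer of width $O(\sqrt d)$ and a condition on the gradients along the trajectory. Their results for wide networks concern two layers and the correlation loss. They allow larger steps than we do. We allow networks that are both wide and deep, with arbitrary Boolean targets and no assumption on the trajectory.

**Alignment and Training Dynamics.** Initial alignment as a measure of hardness comes from [ACHM22, ACHK25]. The comparison with training on random labels, the *junk flow*, comes from [AS20]. Kernel approximations [JGH18] have inverse-polynomial error at polynomial width, which is too coarse for our time scales. The Ornstein–Uhlenbeck equilibrium of SGD with noisy labels and the time scale $\eta^{-2}$ appear in [BGVV20, LWA22].

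## 3 Setting and Informal Contributions

Fix integers $K,L\ge1$. Throughout, $d$ is large, and $C,c>0$ denote constants that depend only on $K$ and $L$. Inputs are drawn from a distribution $\mathcal D$ on $\{\pm1\}^d$ and labeled by $f:\{\pm1\}^d\to\{\pm1\}$. The network is
$$h^0=x,\qquad Z^l=W^lh^{l-1}+b^l,\qquad h^l=\mathrm{ReLU}(Z^l),\qquad N(x;\theta)=v\cdot h^L .$$
The widths satisfy $n_0=d\le n_l\le d^K$. We write $m=n_L$, $h=h^L$ and $\theta=(\psi,v)$, where $\psi$ collects the hidden weights and biases.

**Definition 1 (Gaussian Initialization).** Under the law $\pi$, all parameters are independent, with
$$W^l_{ij}\sim\mathcal N(0,\sigma_w^2/n_{l-1}),\qquad b^l_i\sim\mathcal N(0,\sigma_b^2),\qquad v_i\sim\mathcal N(0,s^2).$$
Here $1/K\le\sigma_w\le K$ and $d^{-K}\le\sigma_b\le K$. The standard output scale is $s^2=1/m$, and the mean-field scale is $s=1/m$.

**Definition 2 (Plain SGD).** Let $\theta_0\sim\pi$, and let $x_t\sim\mathcal D$ be independent. For deterministic step sizes $\eta_t\ge0$, set
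$$\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\,\ell\big(f(x_t)N(x_t;\theta_t)\big),\qquad 0\le t<T,$$
with $\mathrm{ReLU}'(0)=0$.

We consider the hinge loss $\ell(u)=(1-u)_+$, the squared loss $\frac12(1-u)^2$ and the logistic loss $\log(1+e^{-u})$. We call $\ell$ *symmetric* if $\ell'$ is even and $|\ell^{(j)}|\le K$ for $1\le j\le7$. Examples are the correlation loss $-u$ and the sigmoid loss $1/(1+e^u)$. The *accuracy* of $\theta$ is $\Pr_x[\operatorname{sgn}N(x;\theta)=f(x)]$.

**Definition 3 (Alignment).** For independent $x,x'\sim\mathcal D$, let
$$\mathcal A_k=\mathbb E\Big[f(x)f(x')\Big(\frac{x\cdot x'}d\Big)^k\Big]=\frac{\|\mathbb E f(x)x^{\otimes k}\|^2}{d^k},\qquad \mathcal A=\sup_{k\ge0}\mathcal A_k,\qquad \kappa=\Pr[x=x'].$$

We always have $2^{-d}\le\kappa\le\mathcal A$. Up to polynomial factors, $\mathcal A$ is the gradient alignment $\mathbb E_\theta\|\mathbb E_xf\nabla_\theta N\|^2$ of [ACHK25] for one Gaussian ReLU neuron. Both facts are proved in Appendix A.

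**Theorem 1 (Informal, Full Parity).** *If $\sum\eta_t^2\le d^{-C}$, plain SGD needs $e^{\Omega(d)}$ steps to learn the full parity, even weakly. This holds for symmetric losses at the standard scale and for the hinge loss at the mean-field scale. It also holds for the squared and logistic losses, with a small constant step and a small enough inverse-polynomial scale.*

**Theorem 2 (Informal, General Targets).** *For any $\mathcal D$ and $f$, plain SGD with such steps and a small output scale can weakly learn with the hinge loss in polynomial time if and only if $\mathcal A\ge1/\mathrm{poly}(d)$. Depth does not change the answer.*

## 4 Positive Result for Large Alignment

We start with the easy direction, which is a standard random-features argument.

**Theorem 3.** *Suppose $\mathcal A\ge d^{-J}$ for a fixed integer $J$. There are a network with $L=1$, $m=d^{O(1)}$ and $d^{-O(1)}\le s^2\le1/(md)$, a number $\tau\ge d^{-O(1)}$, and $T_0=d^{O(1)}$ with the following property. For every $T\ge T_0$, plain SGD on the output layer with the hinge loss and $\eta_t=\tau/T$ reaches population loss at most $1-\tau/2$, with probability $1-o(1)$. The exponents depend only on $J$.*

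The proof is in Appendix A.

## 5 Negative Results

### 5.1 Negative Results for General Targets

**Theorem 4.** *Let $\mathcal D$ and $f$ be arbitrary, and let $d^{-K}\le s\le K$. Train all layers, or any subset of them, by plain SGD with a symmetric loss or the hinge loss. Put*
$$\Delta=d^C\Big(\sum_{t<T}\eta_t^2+\sqrt{\mathcal A}\sum_{t<T}\eta_t+T\kappa^c\Big),$$
*and add $2T\exp(-c/(s^2m))$ to $\Delta$ for the hinge loss. Then*
$$\mathrm{TV}\big(\mathrm{law}(\theta_T),\pi\big)\le\Delta .$$
*In particular, the expected accuracy of $\theta_T$ is at most $\frac12+\Delta$. Moreover, for every $\delta>0$, all of $\theta_0,\dots,\theta_T$ have accuracy at most $\frac12+\delta$, except with probability $\Delta+(T+1)\mathcal A/\delta^2$.*

**Proof Outline of Theorem 4.** We compute the density of the weights after one step from $\pi$ and split it into two parts.

1. The part that is odd in the label depends on $x$ only through $W^1x$. Averaging it against $f(x)$ gains a factor $\sqrt{\mathcal A}$, despite its discontinuities.
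2. The even part is $1+O(\eta^2)$, except on slabs of width about $\eta$ where a neuron switches. There it deviates from $1$ by a constant, with opposite signs on the two sides of the switch. A reflection argument shows that these deviations cancel to order $\eta^2$ after averaging over $x$.

The errors add up over time. The full proof is in Appendix B.

Call a run with the hinge loss *regular* if $K,L$ are constant, $T=d^{O(1)}$, $d^{-K}\le s\le1/(\sqrt m\log d)$, and $\sum\eta_t^2\le d^{-C-1}$ with $C$ from Theorem 4. Layers may be frozen.

**Corollary 1.** *Let $(\mathcal D_d,f_d)$ be any sequence of problems. Some regular run reaches population loss at most $1-d^{-O(1)}$ with probability at least $2/3$, for all large $d$, if and only if $\mathcal A\ge d^{-O(1)}$.*

*Proof.* For sufficiency, use Theorem 3 with $T$ a large polynomial. Conversely, if $\mathcal A=d^{-\omega(1)}$ along a subsequence, then $\Delta\to0$ along it. The loss is at least $1-\mathbb E_xfN$. By the symmetry $v\mapsto-v$, we have $\pi(\mathbb E_xfN>0)\le\frac12$. ∎

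**Remark 1.** For $T\le e^{cd}$, the condition on the steps allows $\eta_t=\eta_0/\sqrt{t+1}$ with inverse-polynomial $\eta_0$. Thus $\sum\eta_t$ may be exponentially large. The condition does not itself prevent learning the full parity: the SGD result of [ACHK25] for Rademacher weights and the correlation loss holds for every constant learning rate.

**Remark 2.** Showing that the weights move little would not suffice. Round a neuron's weights $w$ to odd multiples of any $\delta>0$. Flipping an input bit now changes $w\cdot x/\delta$ by $2$ modulo $4$, so this residue determines the full parity. The total variation bound shows that SGD does not create such fine structure.

### 5.2 Squared and Logistic Losses

For these losses, the population gradient is not small even when the labels are random.

**Theorem 5.** *Let $\mathcal D$ be uniform and $f$ arbitrary. Train all layers by plain SGD with the squared or logistic loss and a constant step $2^{-d}\le\eta\le2s^2$. Except with probability*
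$$\frac2d+d^C\big(s+\eta^2T+T\mathcal A^c\big),$$
*every iterate $\theta_t$ with $t\le T$ has population loss at least $\ell(0)-\mathcal A^{1/4}$, and every iterate with $d^C/\eta\le t\le T$ has accuracy at most $\frac12+\mathcal A^{1/4}$.*

The proof is in Appendix C.

### 5.3 Negative Results for Parities

**Corollary 2.** *Let $\mathcal D$ be uniform, $f=\prod_{i\in S}x_i$ and $k=\min(|S|,\lfloor d/2\rfloor)$. Assume $\sum\eta_t^2\le d^{-C}$ and $T\le e^{cd}$.*

1. *In the setting of Theorem 4, with $s^2\le1/(md)$ for the hinge loss, the expected accuracy is at most $\frac12+O(1/d)$ whenever $T\le\binom dk$.*
2. *In the same setting, if $|S|\ge d/2$, then with probability $1-O(1/d)$ every iterate has accuracy at most $\frac12+e^{-cd}$.*
3. *In the setting of Theorem 5, if $|S|\ge d/2$ and $s\le d^{-C}$, then with probability $1-O(1/d)$ every iterate has population loss at least $\ell(0)-e^{-cd}$.*

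*Proof.* Draw $j$ indices independently and uniformly from $[d]$. Then $\mathcal A_j$ is the probability that the indices drawn an odd number of times form $S$. By symmetry, $\mathcal A_j\le1/\binom d{|S|}$. If $|S|\ge d/2$, then $\mathcal A_j=0$ for $j<d/2$. For larger $j$, Hoeffding's inequality gives $\mathcal A_j\le\mathbb E|x\cdot x'/d|^{d/2}\le2^{-d/2}+2e^{-d/8}$. Now apply Theorems 4 and 5, using $\kappa=2^{-d}$ and $(\sum\eta_t)^2\le T\sum\eta_t^2$. ∎

## 6 Conclusion

Small initial alignment prevents learning by plain SGD on deep ReLU networks, and no added noise is needed to prove it. Our results have three limitations.

- They say nothing once $\sum\eta_t^2$ exceeds a fixed inverse polynomial. A constant step is covered only for $d^{-C}\eta^{-2}$ iterations.
- The hinge, squared and logistic losses need a reduced output scale. For the hinge loss, this keeps the samples in the linear part of the loss.
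- We treat only batch size one.

Removing these limitations remains open.

## A Proofs for Sections 3 and 4

### A.1 Facts About the Alignment

By Cauchy–Schwarz, $\kappa\ge2^{-d}$ and $\Pr[x'=-x]\le\kappa$. If $x'\ne\pm x$, then $|x\cdot x'|/d\le1-2/d$. Hence
$$\mathcal A_k\le3\kappa\quad\text{and}\quad\mathcal A_k+\mathcal A_{k+1}\ge\kappa\qquad(k\ge d^2),\tag{1}$$
and $\mathcal A_k+\mathcal A_{k+1}\to2\kappa$. It follows that $\kappa\le\mathcal A\le6\max_{k\le d^2+1}\mathcal A_k$.

Take $\sigma_w=\sigma_b=1$, and let $\mu_1=\mathbb E_xf(x)\mathrm{ReLU}(w\cdot x+b)$ for one neuron. For standard Gaussians $G,G'$ with correlation $t$, the Hermite expansion of ReLU gives
$$\mathbb E\,\mathrm{ReLU}(G)\mathrm{ReLU}(G')=\sum_ja_jt^j,\qquad a_j\ge0,\qquad a_{2k}\ge c(k+1)^{-5/2};$$
see [ACHK25, Appendix C]. Here $t=(1+\rho)/2$ with $\rho=x\cdot x'/d$. The coefficient of $\rho^k$ is at least $a_{2k}\binom{2k}k4^{-k}\ge c(k+1)^{-3}$. Therefore
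$$\mathbb E\mu_1^2\ge c\,d^{-6}\mathcal A.\tag{2}$$
This bounds the gradient alignment of the neuron from below. Lemma 2 below bounds it from above by $\mathrm{poly}(d)\,\mathcal A$.

### A.2 Proof of Theorem 3

Take $\sigma_w=\sigma_b=1$ and
$$m=d^{13+2J},\quad H=d\sqrt m,\quad\tau=\frac1{2H^2},\quad s=\frac{\tau}{dH\sqrt m},\quad T_0=dH^4.$$
Let $\mu=\mathbb E_xfh$. Its coordinates are i.i.d. with bounded fourth moment. By (2) and Chebyshev's inequality, $\|\mu\|\ge1$ with probability $1-o(1)$. Also $\max_x\|h(x)\|\le H$ and $\|v_0\|\le2\tau/(dH)$ with probability $1-o(1)$.

On these events, $|N|\le H(\|v_0\|+\tau H)<1$ throughout training. The final loss is thus $1-\mu\cdot v_T$, and
$$\mu\cdot v_T=\mu\cdot v_0+\tau\cdot\frac1T\sum_{t<T}f(x_t)\,\mu\cdot h(x_t).$$
The first term is at most $2\tau/d$ in absolute value. The average has mean $\|\mu\|^2\ge1$ and variance at most $H^4/T\le1/d$. Chebyshev's inequality finishes the proof. ∎

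## B Proof of Theorem 4

We write $A\lesssim B$, or $A=O^*(B)$, for $|A|\le d^CB$. *Small* means at most $d^{-C}$ for a large enough $C$. The letters $M,M'$ denote thresholds of size $O^*(1)$. Since $\kappa\ge2^{-d}$, we have $e^{-cd}\le\kappa^c$.

For an input $x$, let $z_x=W^1x/\sigma_w$. Let $\phi$ consist of all parameters other than $W^1$, each divided by its standard deviation. Under $\pi$, the vector $\Theta=(z_x,\phi)$ is standard Gaussian. The vectors $z_x,z_{x'}$ have coordinatewise correlation $x\cdot x'/d$. The output and the preactivation $Z_i$ of each hidden neuron $i$ are functions of $\Theta$ that do not otherwise depend on $x$.

Let $\mathsf B$ be the ball of radius $3\sqrt{\dim\Theta}$. We have $\|\Theta\|\le2\sqrt{\dim\Theta}$ except with probability $e^{-cd}$.

A *pattern* $\alpha$ assigns a bit to each hidden neuron. Replacing the ReLU at each neuron $j$ by multiplication by $\alpha_j$ gives polynomials $Z_i^\alpha,h^\alpha,N^\alpha$. They are affine in $z$, and their derivatives of bounded order are $O^*(1)$ on $2\mathsf B$. The true pattern $\alpha(\Theta)$ is the unique $\alpha$ with $\alpha_j=\mathbf 1[Z_j^\alpha(\Theta)>0]$ for all $j$. On $2\mathsf B$,
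$$\text{flipping }\alpha_i\text{ leaves }Z_i^\alpha\text{ unchanged and changes each }Z_j^\alpha\text{ by }O^*(|Z_i^\alpha|).\tag{3}$$

### B.1 Three Preliminary Lemmas

For a signed measure $\nu$, let $\|\nu_+\|$ be the mass of its positive part. The first lemma is a version of the telescoping argument in [AS20].

**Lemma 1.** *Let $\theta_t$ be a Markov chain with kernels $\mathsf P_t$. Let $\pi_t$ be measures of mass at most one, and let $B_t$ be measurable sets. Let $\mu_t$ be the law of $\theta_t$ restricted to the event that $\theta_u\notin B_u$ for all $u\le t$. Then*
$$\|(\pi_T-\mu_T)_+\|\le\|(\pi_0-\mathrm{law}\,\theta_0)_+\|+\sum_{t<T}\|(\pi_{t+1}-\pi_t\mathsf P_t)_+\|+\sum_{t\le T}\pi_t(B_t).$$

*Proof.* Since $\mu_{t+1}=\mathbf 1_{B_{t+1}^c}\,\mu_t\mathsf P_t$, we have
$$(\pi_{t+1}-\mu_{t+1})_+\le\mathbf 1_{B_{t+1}}\pi_{t+1}+(\pi_{t+1}-\pi_t\mathsf P_t)_++(\pi_t-\mu_t)_+\mathsf P_t.$$
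Take masses and use induction. ∎

The next lemma extends the two-sample calculation of [ACHK25, SS25] to arbitrary functions of the first layer.

**Lemma 2.** *For every square-integrable $F(z,\phi)$,*
$$\mathbb E\big(\mathbb E_xf(x)F(z_x,\phi)\big)^2\le\mathcal A\,\mathbb EF^2,\qquad\mathbb E\big\|\mathbb E_xf(x)F(z_x,\phi)\,x\big\|^2\le d\mathcal A\,\mathbb EF^2.$$
*The first left-hand side is also at most $4\mathcal A\,\mathbb E[F(z,\phi)F(z',\phi)]+3\kappa\,\mathbb EF^2$, where $z,z'$ have correlation $1-d^{-2}$.*

*Proof.* Let $F_k$ be the component of $F$ of Hermite degree $k$ in $z$. For correlation $\rho$, we have $\mathbb E[F(z,\phi)F(z',\phi)]=\sum_k\rho^k\,\mathbb EF_k^2$ [OD14, Chapter 11]. So the two left-hand sides equal $\sum_k\mathcal A_k\mathbb EF_k^2$ and $d\sum_k\mathcal A_{k+1}\mathbb EF_k^2$. For the last claim, use $(1-d^{-2})^k\ge\frac14$ for $k\le d^2$, and (1) for larger $k$. ∎

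**Lemma 3.** *Let $i,j$ be hidden neurons and $0<r\le1$.*

*(a) We have $\Pr[|Z_i|\le r]\lesssim r$. If $i\ne j$, then $\Pr[|Z_i|,|Z_j|\le r]\lesssim r^2$.*

*(b) If $z,z'$ have correlation $|\rho|\le1-d^{-2}$, then $\Pr[|Z_i(z,\phi)|,|Z_j(z',\phi)|\le r]\lesssim r^2+e^{-cd}$, also when $i=j$.*

*(c) We have $\|\nabla_zZ_i\|\ge d^{-C}$ except with probability $e^{-cd}$.*

*Proof.* Each preactivation is its own bias plus a term that does not involve that bias, and the biases have densities $O^*(1)$. For $i\ne j$, integrate first over the bias of the later neuron, and then over the other bias. This proves (a), and (b) for $i\ne j$.

Now let $i=j$, and use primes for values at $z'$. The difference $Z_i-Z_i'$ does not involve the bias of $i$. Given the earlier layers, it is a centered Gaussian whose standard deviation $\tau_l$ depends only on the layer $l$. It suffices to show that $\tau_l\ge d^{-C}$ except with probability $e^{-cd}$.

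We have $\tau_1^2=2\sigma_w^2(1-\rho)$. Given the earlier layers, the pairs $(Z,Z')$ in layer $l$ are i.i.d. and symmetric under negation. Also,
$$|Z_+-Z'_+|+|(-Z)_+-(-Z')_+|=|Z-Z'|.\tag{4}$$
So each neuron has $|Z_+-Z'_+|\ge\tau_l/4$ with probability at least $\frac14$. Some neuron does, except with probability $(3/4)^d$, and then $\tau_{l+1}\ge\sigma_w\tau_l/(4\sqrt{n_l})$. This proves (b).

For (c) we use the symmetrization of [HN20]. Let $Y_l=\partial h^l/\partial z$. Then $Y_l^\top Y_l=\sum_i\mathbf 1[Z_i>0]\,g_ig_i^\top$, where $g_i=\nabla_zZ_i$ and $i$ ranges over layer $l$. For $l=1$, the $g_i$ are $\sigma_w$ times the coordinate vectors, and the indicators are independent fair bits. For $l\ge2$, given the earlier layers, the $g_i$ are i.i.d. Gaussian with covariance proportional to $Y_{l-1}^\top Y_{l-1}$. Negating a neuron's incoming weights and bias shows that its indicator is a fair bit independent of $g_ig_i^\top$.

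By induction, $\|\nabla_zZ_i\|$ has the same law as if all indicators were fair bits independent of the weights. In that model, compute the gradient backwards. Each layer produces at least $d$ independent coordinates. Each of them exceeds $d^{-C}$ times the previous norm in absolute value with probability at least $\frac14$. This proves (c). ∎

### B.2 Cancellation Across a Switch

**Lemma 4.** *Fix a neuron $i$. For each pattern $\alpha$, let $a^\alpha$ be a function on $2\mathsf B$ with supremum norm and Lipschitz constant $O^*(1)$. Suppose $a^\alpha$ does not depend on the bit $\alpha_i$. For small $r>0$, let*
$$D(\Theta)=\operatorname{sgn}(Z_i)\,\mathbf 1\big[|Z_i|<r|a^{\alpha(\Theta)}(\Theta)|\big]$$
*on $\mathsf B$, and $D=0$ elsewhere. Then $\mathbb E\,|\mathbb E_xD(z_x,\phi)|\lesssim r^2+\kappa^c$.*

*Proof.* **An antisymmetric version of $D$.** Let $\Theta=(z,\phi)$ have pattern $\alpha$. Let $\bar z$ be the orthogonal projection of $z$ onto the hyperplane $\{Z_i^\alpha(\cdot,\phi)=0\}$, and let $\iota z=2\bar z-z$. Consider the following conditions, the first of which ensures that $\bar z$ is defined:

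1. $\|\nabla_zZ_i^\alpha\|\ge d^{-C}$, with $C$ from Lemma 3(c).
2. $(\bar z,\phi)\in\mathsf B$.
3. $(2\alpha_j-1)Z_j^\alpha(\bar z,\phi)>Mr$ for all $j\ne i$.

If all three hold, set $\tilde D=\operatorname{sgn}(Z_i)\mathbf 1[|Z_i|<r|a^\alpha(\bar z,\phi)|]$. Otherwise set $\tilde D=0$.

Where $\tilde D\ne0$, we have $\|z-\bar z\|\lesssim r$, with a bound independent of $M$. By (3), flipping $\alpha_i$ changes no $Z_j^\alpha(\bar z,\phi)$. For $M$ large enough, the pattern of $(\iota z,\phi)$ is therefore $\alpha$ with bit $i$ flipped. This point has the same projection and satisfies the same conditions.

So for fixed $\phi$, the map $\iota$ is an involution of $\{\tilde D\ne0\}$ with $\tilde D\circ\iota=-\tilde D$. It is a piecewise isometry, and hence preserves Lebesgue measure.

**The error.** We claim that
$$\mathbb E|D-\tilde D|\lesssim r^2+e^{-cd}.\tag{5}$$
Both functions vanish unless $|Z_i|\lesssim r$. On that slab, conditions 1 and 2 and the inclusion $\Theta\in\mathsf B$ hold outside an event of probability $e^{-cd}$. If condition 3 then fails, some other neuron has $|Z_j|\lesssim r$. By Lemma 3(a), this has probability $O^*(r^2)$.

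In the remaining case, $D\ne\tilde D$ forces $\big||Z_i|-r|a^\alpha(\bar z,\phi)|\big|\lesssim r^2$. Fix $\phi,\alpha,\bar z$, and consider the normal half-line from $\bar z$ on the side prescribed by $\alpha_i$. The offending points occupy length $O^*(r^2)$ and lie within $O^*(r)$ of $\bar z$. The initial segment of length $r$ has pattern $\alpha$ and satisfies $|Z_i|\lesssim r$. The Gaussian density varies by at most a factor $2$ over these points. By Fubini's theorem, this case has probability $O^*(r)\cdot\Pr[|Z_i|\lesssim r]\lesssim r^2$. This proves (5).

**Two reflections.** Let $x'\ne\pm x$, and let $\varphi$ be the joint density of $(z_x,z_{x'})$. The correlation is at most $1-2/d$ in absolute value. So the gradient and Hessian of $\log\varphi$ are $O^*(1)$ at points of polynomial norm. Reflecting in each variable gives, for fixed $\phi$,
$$\iint\tilde D(z)\tilde D(z')\varphi(z,z')=\frac14\iint\tilde D(z)\tilde D(z')\big[\varphi(z,z')-\varphi(\iota z,z')-\varphi(z,\iota z')+\varphi(\iota z,\iota z')\big].$$
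The bracket is a mixed second difference with increments $O^*(r)$, so it is $O^*(r^2)\varphi(z,z')$. Averaging over $\phi$ and using Lemma 3(b),
$$\big|\mathbb E\,\tilde D(z_x,\phi)\tilde D(z_{x'},\phi)\big|\lesssim r^2(r^2+e^{-cd}).$$
Pairs with $x'=\pm x$ have probability at most $2\kappa$. Hence $\mathbb E(\mathbb E_x\tilde D)^2\lesssim r^4+\kappa^c$. Combine this with (5). ∎

### B.3 One Step of SGD

A step on the sample $(x,y)$ adds to $W^1$ a matrix whose rows are parallel to $x$. It therefore fixes $W^1(I-xx^\top/d)$, which is independent of $\Theta$. On $\Theta$, it acts by a map that depends on $y$ but not on $x$.

Suppose this map is $\Theta\mapsto\Phi^{\alpha(\Theta)}_{y\varepsilon}(\Theta)$ for a small $\varepsilon>0$, where the following holds.

**(H1)** We have $\Phi_0^\alpha=\mathrm{id}$, and the derivatives of $(\varepsilon,\Theta)\mapsto\Phi_\varepsilon^\alpha(\Theta)$ up to order six are $O^*(1)$ on $[-1,1]\times2\mathsf B$.

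For small $|\varepsilon|$, the map $\Phi_\varepsilon^\alpha$ is then injective on $2\mathsf B$, and its image contains $\mathsf B$. It sends the Gaussian measure on $2\mathsf B$ to a measure with some density $J_\varepsilon^\alpha$ on $\mathsf B$, relative to the Gaussian. By the change of variables formula, $J^\alpha_0=1$, and the first four $\varepsilon$-derivatives of $J_\varepsilon^\alpha$ are $O^*(1)$. Suppose also that, for some $q\in\{1,3\}$:

**(H2)** The hidden coordinates of $\Phi_\varepsilon^\alpha(\Theta)-\Theta$ equal $\varepsilon^qV^\alpha(\Theta)+O^*(|\varepsilon|^{q+1})$.

**(H3)** On $\mathsf B$, we have $J_\varepsilon^\alpha+J_{-\varepsilon}^\alpha=2+O^*(|\varepsilon|^{q+1})$.

**Proposition 1.** *Under (H1)–(H3), the Markov kernel $\mathsf P$ of one step satisfies*
$$\mathrm{TV}(\pi\mathsf P,\pi)\lesssim\varepsilon^{q+1}+\varepsilon\sqrt{\mathcal A}+\kappa^c.$$

*Proof.* Put $r=\varepsilon^q$. Given $(x,y)$, the law after the step dominates $R_y(z_x,\phi)\,\pi$, where $R_y=0$ outside $\mathsf B$ and, on $\mathsf B$,
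$$R_y(\Theta)=\sum_\alpha\mathbf 1[\Theta^\alpha\text{ has pattern }\alpha]\,J_{y\varepsilon}^\alpha(\Theta),\qquad\Theta^\alpha=(\Phi_{y\varepsilon}^\alpha)^{-1}(\Theta).$$
By (H1), $V^\alpha$ has supremum norm and Lipschitz constant $O^*(1)$. By (H2),
$$Z_j^\alpha(\Theta^\alpha)=Z_j^\alpha(\Theta)-yr\,\nabla Z_j^\alpha\cdot V^\alpha(\Theta)+O^*(r\varepsilon).\tag{6}$$
Let $a_i^0,a_i^1$ be the values of $\nabla Z_i^\alpha\cdot V^\alpha(\Theta)$ when $\alpha$ is $\alpha(\Theta)$ with bit $i$ set to $0$ and to $1$, respectively. Define $\tilde R_y=1$ outside $\mathsf B$ and, on $\mathsf B$,
$$\tilde R_y=J_{y\varepsilon}^{\alpha(\Theta)}+\sum_i\Big(\mathbf 1[Z_i>yra_i^1]-\mathbf 1[Z_i>yra_i^0]\Big).$$
We first show that
$$\mathbb E(\tilde R_y-R_y)_+\lesssim r\varepsilon+e^{-cd}.\tag{7}$$
Choose $M$ larger than all $|a_i^0|$, $|a_i^1|$ and $|Z_j^\alpha(\Theta^\alpha)-Z_j^\alpha(\Theta)|/r$. Then choose $M'$ large compared with $M$. The complement of $\mathsf B$ contributes $e^{-cd}$ to (7). Inside $\mathsf B$ there are three cases.

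*Case 1: $|Z_i|>Mr$ for all $i$.* The sum in $\tilde R_y$ vanishes, and the pattern $\alpha(\Theta)$ contributes to $R_y$. So $R_y\ge\tilde R_y$.

*Case 2: $|Z_i|\le Mr$ for some $i$, and $|Z_j|>M'r$ for all $j\ne i$.* This case has probability $O^*(r)$. Consider the two patterns that agree with $\alpha(\Theta)$ away from $i$. By (3) and (6), every neuron $j\ne i$ has the correct sign at both preimages.

Suppose $Z_i$ is not within $O^*(r\varepsilon)$ of $yra_i^0$ or $yra_i^1$. Then (6) also determines the sign of neuron $i$ at both preimages, and
$$R_y\ge\mathbf 1[Z_i>yra_i^1]+\mathbf 1[Z_i\le yra_i^0]-O^*(\varepsilon)\ge\tilde R_y-O^*(\varepsilon).$$
To bound the probability of the excluded event, vary only the bias of $i$, over the interval where $|Z_i|\le Mr$. If Case 2 holds at one point of this interval, the other neurons keep their signs throughout it. Both $Z_i-yra_i^0$ and $Z_i-yra_i^1$ then have slope at least $\frac12$. So the excluded event has probability $O^*(r\varepsilon)$.

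*Case 3: otherwise.* Two preactivations are $O^*(r)$, which has probability $O^*(r^2)$.

Since $|\tilde R_y|\lesssim1$, $R_y\ge0$ and $r\le\varepsilon$, the three cases give (7).

Now write $\tilde R_y=1+E+yF$, where $E$ and $F$ do not depend on $y$. Away from ties,
$$\tfrac12\big(\mathbf 1[Z>u]+\mathbf 1[Z>-u]\big)=\mathbf 1[Z>0]-\tfrac12\operatorname{sgn}(Z)\mathbf 1[|Z|<|u|].$$
Ties have probability zero, by the same monotonicity in the bias for each fixed pattern. By (H3), $E$ is thus $O^*(r\varepsilon)$ plus a combination, with coefficients $\pm\frac12$, of polynomially many functions as in Lemma 4. Hence
$$\mathbb E|\mathbb E_xE(z_x,\phi)|\lesssim r\varepsilon+\kappa^c.\tag{8}$$
Next, $|F|\lesssim\varepsilon+\sum_i\mathbf 1[|Z_i|\le Mr]$. Lemma 3(b) gives $\mathbb E|F(z,\phi)F(z',\phi)|\lesssim\varepsilon^2+e^{-cd}$ at correlation $1-d^{-2}$. By the last part of Lemma 2,
$$\mathbb E|\mathbb E_xf(x)F(z_x,\phi)|\lesssim\varepsilon\sqrt{\mathcal A}+\kappa^c.\tag{9}$$
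Finally, $\mathrm{TV}(\pi\mathsf P,\pi)\le\mathbb E\big(1-\mathbb E_xR_{f(x)}(z_x,\phi)\big)_+$. This is at most the sum of the bounds (7), (8) and (9). ∎

### B.4 Proposition 1 Implies Theorem 4

We may assume that every $\eta_t$ is small, since otherwise $\Delta\ge1$. For a symmetric loss, take $\varepsilon=\eta_t$ and
$$\Phi_\varepsilon^\alpha(\Theta)=\Theta-\varepsilon\,\ell'(N^\alpha)\,\Lambda\nabla_\Theta N^\alpha.$$
Here $\Lambda$ is diagonal, equal to the inverse initial variance on trained layers and to zero on frozen ones. Its entries are $O^*(1)$. So (H1) holds, and (H2) and (H3) hold with $q=1$ by Taylor's theorem.

A hinge step equals a correlation step when $|N|<1$. Chi-square tail bounds, applied layer by layer, give $\|h\|^2\le Cm$ except with probability $e^{-cd}$. So $\pi(|N(x;\theta)|\ge1)\le e^{-cd}+2\exp(-c/(s^2m))$ for every $x$. We add this quantity to the one-step error.

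Lemma 1 with $\pi_t=\pi$ and $B_t=\emptyset$ gives the total variation bound. The expected accuracy under $\pi$ is at most $\frac12$, by the symmetry $v\mapsto-v$. For the last claim, take $B_t=\{|\mathbb E_xf\operatorname{sgn}N|>\delta\}$. Lemma 2 gives $\pi(B_t)\le\mathcal A/\delta^2$. ∎

## C Proof of Theorem 5

We may assume that $s$ is small. In this appendix, the implicit constants do not depend on $s$ or $\eta$. Let $\pi_h$ be the law of $\psi$ under $\pi$, let $\mathsf P$ be the kernel of one step, and put $\varepsilon=\sqrt{2\eta}\le2s$.

Both losses satisfy $-\ell'(u)=a-\beta(u)$, with $\beta$ odd and $\beta'(0)=a^2$. For the squared loss, $a=1$ and $\beta(u)=u$. For the logistic loss, $a=\frac12$ and $\beta(u)=\frac12\tanh(u/2)$.

We use the following expansion twice. Consider a map that, on a ball of polynomial radius and in the $C^1$ norm, has the form
$$\xi\mapsto\xi+\varepsilon p-\tfrac{\varepsilon^2}2H\xi+O^*(\varepsilon^3),$$
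where the vector $p$ and the symmetric matrix $H$ are constant and $O^*(1)$. Its inverse is $\xi-\varepsilon p+\frac{\varepsilon^2}2H\xi+O^*(\varepsilon^3)$, with Jacobian $1+\frac{\varepsilon^2}2\operatorname{tr}H+O^*(\varepsilon^3)$. So it sends the standard Gaussian to a measure with relative density
$$1+\varepsilon\,p\cdot\xi+\tfrac{\varepsilon^2}2\big\langle pp^\top-H,\ \xi\xi^\top-I\big\rangle+O^*(\varepsilon^3).\tag{10}$$

### C.1 The Equilibrium

**Lemma 5.** *The law $\pi_{\rm eq}=\pi_h\otimes\mathcal N(0,\frac\eta2I_m)$ satisfies $\mathrm{TV}(\pi_{\rm eq}\mathsf P,\pi_{\rm eq})\lesssim\eta^2+\mathcal A^c$.*

*Proof.* The standardized output weights are $\bar v=2v/\varepsilon$. Let $g=a-\beta(\varepsilon\,\bar v\cdot h^\alpha/2)$. Let $\Phi_\varepsilon^\alpha$ add $\varepsilon gh^\alpha$ to $\bar v$ and add $\frac{\varepsilon^3}4g\,\Lambda\nabla(\bar v\cdot h^\alpha)$ to the hidden coordinates. Then the SGD step is $\Phi^{\alpha(\Theta)}_{y\varepsilon}$, and (H1) and (H2) hold with $q=3$.

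Up to $O^*(\varepsilon^3)$ in $C^1$, this map fixes the hidden coordinates. On each fiber it acts as in (10), with $p=ah^\alpha$ and $H=a^2h^\alpha(h^\alpha)^\top=pp^\top$. So the $\varepsilon^2$ coefficient of $J_\varepsilon^\alpha$ vanishes. The odd powers cancel in $J_\varepsilon^\alpha+J_{-\varepsilon}^\alpha$, which gives (H3). Apply Proposition 1. ∎

### C.2 Conditioning of the Last Hidden Layer

**Lemma 6.** *There is $\lambda=d^{-C}$ such that $\mathbb E_xhh^\top\succeq\lambda I$ with $\pi_h$-probability at least $1-1/d$.*

*Proof.* Let $u(x)=(\sigma_wh^{L-1}(x)/\sqrt{n_{L-1}},\ \sigma_b)$. The last preactivations are $Z_i(x)=g_i\cdot u(x)$, with independent standard Gaussian vectors $g_i$. Call a quantity *negligible* if it is $d^{-\omega(1)}$.

**Step 1: inner products.** There are numbers $0\le Q'\le Q-c$ with $Q\le C$ such that
$$\|u(x)\|^2=Q+O(d^{-1/4}),\qquad u(x)\cdot u(x')=Q'+O(d^{-1/4}),\tag{11}$$
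except with negligible probability over the weights and $x,x'$. This is the usual kernel recursion [DFS16]. For $L=1$, it follows from Hoeffding's inequality. Each further layer averages at least $d$ conditionally i.i.d. subexponential variables $Z_+Z'_+$, whose mean is Lipschitz in the covariance of $(Z,Z')$. So Bernstein's inequality applies. The gap $Q-Q'$ shrinks by at most a constant factor per layer, because (4) gives $\mathbb E(Z_+-Z'_+)^2\ge\frac14\mathbb E(Z-Z')^2$.

Outside a negligible event, the lower layers are such that $\max_x\|u(x)\|\lesssim1$ and (11) holds for all but a negligible fraction of pairs. Fix such layers. Put $\bar u=\mathbb E_xu$ and $\tilde u=u-\bar u$. Averaging (11) shows that $\|\bar u\|\le C$. It also shows that $\|\tilde u(x)\|^2\in[c,C]$ and $\tilde u(x)\cdot\tilde u(x')=O(d^{-1/4})$, outside negligible fractions of inputs and pairs.

**Step 2: each neuron is sometimes near zero.** We claim that there is a constant $C_0$ such that, for every fixed $J\ge1$ and $r=d^{-J}$,
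$$\Pr_x[|g\cdot u(x)|\le r]\ge r\,d^{-C_0},\tag{12}$$
except with probability $d^{-K-2}$ over $g$.

We have $|g\cdot\bar u|\le C\sqrt{\log d}$ except with probability $d^{-K-3}$. So it suffices to bound $\Pr_x[g\cdot\tilde u(x)\in I]$ from below, simultaneously for the polynomially many intervals $I=[jr,(j+1)r]$ within $O(\sqrt{\log d})$ of zero.

Fix $I$. Let $p(g)$ be this probability, counting only inputs with $\|\tilde u(x)\|^2\in[c,C]$. In orthonormal Hermite polynomials,
$$p=\sum_kp_k,\qquad p_k=\mathbb E_x\big[c_k(x)H_k(g\cdot\tilde u(x)/\|\tilde u(x)\|)\big],\qquad\sum_kc_k(x)^2\le1.$$
The Gaussian density on $I$ gives $p_0\ge2rd^{-C_0}$, with $C_0$ independent of $J$. For each fixed $k\ge1$, we have $|c_k(x)|\le c_0(x)\,\mathrm{polylog}(d)$. Step 1 then gives $\mathbb Ep_k^2\le p_0^2d^{-1/5}$.

Hypercontractivity states that $\|p_k\|_j\le(j-1)^{k/2}\|p_k\|_2$ for $j\ge2$ [OD14]. So for each fixed $k_0$, we have $\sum_{1\le k\le k_0}|p_k|\le p_0/4$ except with negligible probability. The remaining sum has second moment at most $(Cd^{-1/4})^{k_0}$ plus a negligible term. For $k_0$ large in terms of $J$, Chebyshev's inequality and a union bound prove (12).

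**Step 3: test functions.** Let $G=\mathbf 1_{[-2r,2r]}-2\cdot\mathbf 1_{[-r,r]}$ and $G_1=\mathrm{ReLU}\cdot G-\frac r2\mathbf 1_{[-r,r]}$. Then $|G|\le1$, $|G_1|\le2r$, and
$$\int G(t)\,dt=\int tG(t)\,dt=\int G_1(t)\,dt=0.$$
For pairs satisfying (11), the density of $(Z_i(x),Z_i(x'))$ has bounded derivatives up to order four. Taylor expansion in each variable shows that $\mathbb E\,G(Z_i(x))G(Z_i(x'))$ and $\mathbb E\,G_1(Z_i(x))G_1(Z_i(x'))$ are both $O(r^6)$.

Let $U_{ij}=\mathbb E_x[G(Z_i)h_j]$. For $j\ne i$, the independence of $g_i$ and $g_j$ gives $\mathbb EU_{ij}^2=O(r^6)$. The difference $U_{ii}-\frac r2\Pr_x[|Z_i|\le r]=\mathbb E_xG_1(Z_i)$ also has second moment $O(r^6)$.

So with probability $1-O(d^{-2})$, the matrix $U$ is within Frobenius distance $O(dmr^3)$ of a diagonal matrix with diagonal entries at least $\frac12r^2d^{-C_0}$. Take $J=C_0+K+2$. Then, for all $v$,
$$\big(\tfrac14r^2d^{-C_0}\big)^2\|v\|^2\le\|Uv\|^2\le m\,\mathbb E_x(v\cdot h)^2.\qquad∎$$

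### C.3 The Noiseless Junk Flow

Define
$$\hat\theta_{t+1}=\hat\theta_t-\eta\,\mathbb E_x[\beta(N)\nabla N](\hat\theta_t),\qquad\hat\theta_0\sim\pi_h\otimes\mathcal N\big(0,(s^2-\tfrac\eta2)I_m\big).$$
Let $\omega_t=(1-\eta\lambda/16)^t$, and let $T_1$ be the first time with $\omega_{T_1}\le\eta$. Then $\sum_t\eta\omega_t\lesssim1$. Since $\eta\ge2^{-d}$, also $\eta T_1\lesssim1$. Write
$$S(\psi,r)=\Pr_x\big[\min_i|Z_i(x;\psi)|\le r\big].$$

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-2/d-O^*(s)$ such that the following hold for all $t\le T_1$.*

*(a) On $\mathcal G$, we have $\|\hat\psi_t\|\lesssim1$ and $\|\hat v_t\|\lesssim s\omega_t$.*

*(b) The law of $\hat\psi_t$ restricted to $\mathcal G$ is at most $(1+O^*(s))\,\pi_h$.*

*Proof.* Condition on $\hat v_0$, with $\|\hat v_0\|\le2s\sqrt m$. Let $G_0$ be the set of $\psi$ with $\|\psi\|\le d^C$ that satisfy Lemma 6. These restrictions cost probability at most $2/d$.

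When $\psi$ is within a small distance of $G_0$ and $v$ is small, we have $\frac\lambda{16}I\preceq\mathbb E_x\beta'(N)hh^\top\preceq d^CI$. At fixed $\psi$, the update of $v$ therefore fixes $0$ and contracts by a factor $1-\eta\lambda/16$. The update of $\psi$ has size $O^*(\eta\|v\|^2)$. By induction, starting in $G_0$,
$$\|\hat v_t\|\lesssim s\omega_t,\qquad\|\hat\psi_t-\hat\psi_0\|\lesssim s^2.\tag{13}$$

For (b), we show that the flow is Lipschitz on a large set, using a maximal-function argument in the spirit of [CD08]. Let $G_t$ be the set of starting points in $G_0$ for which
$$\sum_{u<t}\eta\,\omega_u\,S(\hat\psi_u,r)\le r/s\qquad\text{for all }r>0.$$
Take two starting points in $G_t$ at distance $r$, and let $\Delta\psi_u,\Delta v_u$ be the differences of their trajectories. As long as $\|\Delta\psi_u\|\le2r$,
$$\|\Delta v_{u+1}\|\le(1-\eta\lambda/16)\|\Delta v_u\|+O^*(\eta s\omega_ur),$$
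so $\|\Delta v_u\|\lesssim sr$. Preactivations are Lipschitz in $\psi$. The two patterns therefore differ on at most a fraction $S(\hat\psi_u,Mr)$ of the inputs, and
$$\|\Delta\psi_{u+1}-\Delta\psi_u\|\lesssim\eta s^2\omega_u\big(r+S(\hat\psi_u,Mr)\big).$$
Summing gives $\|\Delta\psi_u-\Delta\psi_0\|\lesssim sr$. As $s$ is small, this maintains $\|\Delta\psi_u\|\le2r$ up to time $t$.

Thus $\hat\psi_0\mapsto\hat\psi_t$ is injective on $G_t$, and its inverse is $(1+O^*(s))$-Lipschitz. The dimension is polynomial, so the inverse expands volume by at most $1+O^*(s)$. By (13), it changes the Gaussian density by a factor $1+O^*(s^2)$. Hence
$$\Pr[\hat\psi_0\in G_t,\ \hat\psi_t\in\cdot\,]\le(1+O^*(s))\,\pi_h.\tag{14}$$

It remains to show that $\pi_h(G_0\setminus G_{T_1})\lesssim s$. Let
$$X(r)=\sum_{u<T_1}\mathbf 1[\hat\psi_0\in G_u]\,\eta\,\omega_u\,S(\hat\psi_u,r).$$
By (14) and Lemma 3(a), $\mathbb EX(r)\lesssim r$. On $G_0\setminus G_{T_1}$, the first failure gives $X(r)>r/s$ for some $r$. Here $r<1$, since $X\lesssim1$.

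Put $r_0=s2^{-d}/T_1$. A union bound over inputs and times gives $\Pr[X(r_0)>0]\lesssim s$. If $X(r_0)=0$, a failure implies $X(r')>r'/(2s)$ for one of the $O(d)$ powers of two $r'\in[r_0,1]$. By Markov's inequality, each of these events has probability $O^*(s)$.

Take $\mathcal G=\{\|\hat v_0\|\le2s\sqrt m,\ \hat\psi_0\in G_{T_1}\}$. ∎

### C.4 SGD Follows a Gaussian Mixture

Let $\mathcal N_t=\mathcal N(\hat\theta_t,\frac\eta2I)$, a Gaussian on all parameters, and let $\nu_t=\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal N_t]$. Put $\pi_h'=\pi_h*\mathcal N(0,\frac\eta2I)$. By Lemma 7, the hidden marginal of $\nu_t$ is at most $2\pi_h'$. The proofs of Lemmas 2 and 3(a) apply to $\pi_h'$ unchanged. Also $\mathrm{TV}(\pi_h',\pi_h)\lesssim\eta$.

**Lemma 8.** *For $t<T_1$ and $w=s\omega_t+\varepsilon$, we have $\|(\nu_{t+1}-\nu_t\mathsf P)_+\|\lesssim\eta w+\mathcal A^c$.*

*Proof.* Fix a trajectory of the junk flow in $\mathcal G$. Use coordinates $\xi=2(\theta-\hat\theta_t)/\varepsilon$ before the step and $\xi'=2(\theta'-\hat\theta_{t+1})/\varepsilon$ after it. In these coordinates, $\mathcal N_t$ and $\mathcal N_{t+1}$ are standard Gaussian. At a cost of $e^{-cd}$, we consider only $\xi'$ of polynomial norm.

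For a sample $x$ and a pattern $\alpha$, the step has the form required for (10), with
$$p^\alpha=\mathbb E_x[\beta(N)\nabla N]+\big(af(x)-\beta(N^\alpha)\big)\nabla N^\alpha,$$
$$H^\alpha=\beta'(N^\alpha)\nabla N^\alpha(\nabla N^\alpha)^\top-\big(af(x)-\beta(N^\alpha)\big)\nabla^2N^\alpha.$$
Everything here is evaluated at $\hat\theta_t$. Let $J_x^\alpha$ be the resulting density. Fix an endpoint $\theta'=(\psi',v')$. Let $\alpha$ and $\hat\alpha$ be the patterns of $x$ at $\psi'$ and at $\hat\psi_t$.

First, the step moves the hidden parameters by $O^*(\eta w)$. So the preimage of $\theta'$ under the branch $\alpha$ has pattern $\alpha$, unless $\min_i|Z_i(x;\psi')|\le M\eta w$. Outside this exception, the density at $\theta'$ given $x$ is at least $J_x^\alpha$.

Second, $\|\psi'-\hat\psi_t\|\lesssim\varepsilon$. So $\alpha=\hat\alpha$ unless $\min_i|Z_i(x;\psi')|\le M\varepsilon$. Even then, $h^\alpha(\hat\psi_t)$ and $h^{\hat\alpha}(\hat\psi_t)$ are both within $O^*(\varepsilon)$ of $h(\psi')$, and all gradients in $\psi$ are $O^*(w)$. Thus $\|p^\alpha-p^{\hat\alpha}\|\lesssim w$, and $|J_x^\alpha-J_x^{\hat\alpha}|\lesssim\varepsilon w$.

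Third, we average $J_x^{\hat\alpha}$ over $x$. Since $\beta'(0)=a^2$ and $|N|\lesssim w$,
$$\mathbb E_xp^{\hat\alpha}=a\,\mathbb E_xf\nabla N,\qquad\mathbb E_x\big[p^{\hat\alpha}(p^{\hat\alpha})^\top-H^{\hat\alpha}\big]=a\,\mathbb E_xf\nabla^2N+O^*(w).$$
Let $\Gamma(\psi)=\|\mathbb E_xfh\|+\|\mathbb E_xf\nabla_\psi h\|$. The first average is $O^*(\Gamma)$. The second is $O^*(\Gamma+w)$, because the blocks of $\nabla^2N$ are $0$, $\nabla_\psi h$ and $O^*(\|\hat v_t\|)$.

By (10), $\mathcal N_t\mathsf P$ therefore dominates $\mathcal N_{t+1}$ multiplied by
$$1-O^*\Big(\Gamma(\hat\psi_t)+\eta w+\varepsilon w\,S(\psi',M\varepsilon)+S(\psi',M\eta w)\Big).$$
Integrate the error against $\mathcal N_{t+1}$ and over $\mathcal G$. Lemmas 7(b) and 2 give $\mathbb E[\mathbf 1_{\mathcal G}\Gamma(\hat\psi_t)]\lesssim\sqrt{\mathcal A}$. Lemma 3(a), applied to $\pi_h'$, bounds the last two terms by $O^*(\eta w)$. ∎

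### C.5 Lemmas 5–8 Imply Theorem 5

Apply Lemma 1 with $\pi_t=\nu_t$ for $t<T_1$ and $\pi_t=\pi_{\rm eq}$ for $t\ge T_1$. The errors are as follows.

- **Start.** Since $\nu_0\le\pi_h'\otimes\mathcal N(0,s^2I)$, the initial error is $O^*(\eta)$.
- **Before $T_1$.** We have $\sum_{t<T_1}\eta(s\omega_t+\varepsilon)\lesssim s$. So Lemma 8 contributes $O^*(s+T\mathcal A^c)$.
- **At $T_1$.** On $\mathcal G$, we have $\|\hat v_{T_1}\|\lesssim s\eta$. Replacing $\hat v_{T_1}$ by zero changes $\mathcal N_{T_1}$ by $O^*(s)$ in total variation. Lemma 7 then gives $\|(\pi_{\rm eq}-\nu_{T_1})_+\|\le2/d+O^*(s)$. If $T<T_1$, this cost is absent, and the same amount bounds the mass missing from $\pi_T$.
- **After $T_1$.** Lemma 5 contributes $O^*(\eta^2T+T\mathcal A^c)$.

Put $\delta=\mathcal A^{1/4}$ and $B_t=\{|\mathbb E_xfN|>\delta\}$. For $t\ge T_1$, add the set $\{|\mathbb E_xf\operatorname{sgn}N|>\delta\}$ to $B_t$. Outside $\pi_t$-mass $e^{-cd}$, we have $\|v\|\le1$ and hence $|\mathbb E_xfN|\le\|\mathbb E_xfh\|$. Lemma 2, applied to $\pi_h'$ and $\pi_{\rm eq}$, gives $\pi_t(B_t)\lesssim\mathcal A^c$.

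So the trajectory avoids every $B_t$, except with the probability stated in the theorem. This gives the accuracy bound, since $T_1\le d^C/\eta$. The loss bound follows from convexity:
$$\mathbb E_x\ell(fN)\ge\ell(0)-a\,\mathbb E_xfN\ge\ell(0)-\delta.\qquad∎$$
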